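# Exact Risk of Looped Estimation under Parameter and Iteration Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped network applies one block repeatedly, so its depth is not limited by the number of parameters it stores. We determine how much statistical accuracy this buys. Consider Hölder targets of smoothness $s$ in dimension $d$, and put $a=2s/d$. With $B$ bounded parameters and $T$ iterations, both above fixed thresholds, the best worst-case squared Hellinger risk of a looped network has exact order $n^{-a/(a+1)}+(BT\log B)^{-a}$. For untied networks with $T\le B$ blocks, $\log B$ is replaced by $\log(eB/T)$. Both formulas hold for residual feedforward networks and post-layer-normalized Transformers in four likelihood models, and penalized maximum likelihood attains them without knowledge of $s$. They give a necessary and sufficient condition for the risk separation found by Tian and Shen. We also show that one loop, whose size depends only on $d$, simulates every untied feedforward network in a number of iterations proportional to the entropy bound of that network's class. A single fixed-budget estimator therefore satisfies, at every bounded target, the oracle bound of the best untied feedforward network of any size.

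## 1 Introduction

The memory occupied by a network grows with the number of its distinct coefficients. Looped architectures hold this number fixed and obtain depth by reusing a block (Dehghani et al. 2019; Geiping et al. 2025). An untied network, with new coefficients in every block, pays for its depth out of the same memory. It is natural to ask how the attainable risk of each design depends on the sample size, the parameter budget and the number of iterations.

Tian and Shen (2026a) formulated this comparison and proved a separation. For a Hölder class of known smoothness $s$, with $a=2s/d$, their loop has risk $O\{(\log n/n)^{a/(a+1)}\}$ at a fixed budget that depends on $s$. The untied risk at that budget stays bounded away from zero. For a general budget $B$ and $T$ iterations, they bound the looped approximation error above by $\{\log(eBT)/(BT)\}^a$ and the untied risk below by $\{B^2\log(eB)\}^{-a}$, up to constants. They leave open the logarithmic factors, adaptation to $s$, and the sharp untied budget threshold.

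**Main finding.** Let $R_L(n,B,T)$ and $R_U(n,B,T)$ be the best worst-case squared Hellinger risks of looped and untied estimators with at most $B$ parameters and $T$ updates. For $B\ge B_0$ and $T\ge T_0$, Theorem 4.1 gives

$$
\begin{aligned}
R_L(n,B,T)&\asymp n^{-a/(a+1)}+(BT\log B)^{-a},\\
R_U(n,B,T)&\asymp n^{-a/(a+1)}+\{BT\log(eB/T)\}^{-a}\qquad(T\le B).
\end{aligned}
$$

The constants do not depend on $n$, $B$ or $T$, and $B_0$ depends only on $d$. The result covers both architectures and all four likelihood models of Tian and Shen. The estimators do not use $s$.

The exact approximation term for the loop is smaller than the earlier bound by a factor of order $\{\log B\,\log(BT)\}^a$. The formulas also determine when separation occurs. The loop's risk is of smaller order than that of the whole untied family exactly when $B=o(n^{d/(4s+2d)})$ and $B/\log B=o(T)$. In particular, a loop can win without being deeper than its untied competitors.

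Our second result removes the smoothness assumption. Theorem 3.3 shows that a feedforward loop with $B_0$ parameters approximates any untied feedforward network to accuracy $\epsilon$ in

$$O\bigl(P\{t\log(2qr)+\log(1/\epsilon)\}\bigr)$$

iterations, where the untied network has $P$ parameters, $t$ blocks and widths $q,r$. This is the order of the entropy bound for the untied class. The entropy bound for a fixed loop is linear in its iteration count, so the simulation costs only a constant factor statistically. Theorem 4.4 turns this into an oracle inequality over all untied shapes, valid at every bounded target.

**Relation to existing work.** The closest result is Theorem 4.1 of Tian and Shen (2026b). For residual feedforward networks in Gaussian regression, at a fixed budget depending on $s$, it gives the order $n^{-a/(a+1)}+T^{-a}$. Removal of the logarithm in that setting is therefore theirs. They also study validated depth, rounded states, and growing widths at fixed weight precision. We add the exact dependence on $B$, Transformers, the other likelihoods, adaptation to every $s$ at one budget, and the inequality for arbitrary targets.

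For approximation by a repeated block, see Zhang et al. (2023) and the preprint *Optimal all-time approximation* (2026), which obtains the rate $T^{-s/d}$ for a fixed recurrence. Liang and Chen (2026) prove the sharp uniform rate $(JT)^{-s/d}$, $s\le1$, for $J$ modules of fixed size. For untied ReLU networks with bounded weights, width $N$ and depth $L$, Nagler (2026) proves the sharp rate $(N^2L^2\log N)^{-s/d}$, following Yarotsky (2018), Shen et al. (2022) and Ou and Bölcskei (2024). Our untied feedforward formula is the counterpart of his result, and we do not claim its rate as new. We derive it because the same proof serves untied Transformers.

Several tools are borrowed. Stacks held in one real number come from Siegelmann and Sontag (1995), and digit extraction is standard (Bartlett et al. 2019). We use sawtooth maps as in Telgarsky (2016) and exchange weight magnitude for width as in Nagler (2026). The dictionary of local remainders extends the caching idea of Yarotsky (2017). Phase gating, the paired encoding through layer normalization and the series correction of its scale follow Tian and Shen (2026a). The likelihood argument is that of Barron and Cover (1991). It is well known that loops can run programs (Siegelmann and Sontag 1995; Giannou et al. 2023). The point of Theorem 3.3 is its running time.

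**Organization.** Section 2 defines the budgets and the estimator. Section 3 describes the models and architectures and states the approximation theorems. Section 4 contains the risk results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Looped estimation under parameter and iteration budgets

**Notation.** Let $\mu$ be the uniform law on $\mathcal X=[0,1]^d$, with norm $\|\cdot\|_2$ on $L^2(\mu)$. Fix $H>0$. Write $\mathcal V$ for the measurable maps $\mathcal X\to[-H,H]$, $\Pi_H$ for clipping to $[-H,H]$, and $y_+=\max\{y,0\}$. Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $H$, and the fixed constants of the model, architecture, penalty and target class. They never depend on $n$, the budgets, the network shape or the individual target.

### 2.1 Looped and untied representations

A *shape* $\lambda=(q,r,t)\in\mathbb N^3$ specifies a state dimension, a hidden width and a number of updates. A network of this shape is

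$$x\mapsto \Pi_H\circ O\circ\Phi_{\theta_t}\circ\cdots\circ\Phi_{\theta_1}\circ E(x),$$

with affine maps $E$ and $O$. All coefficients lie in $[-M,M]$. The untied class $\mathcal F_U(\lambda)$ leaves the $\theta_i$ free, and the looped class $\mathcal F_L(\lambda)$ requires them to be equal. For $\star\in\{L,U\}$, let $B_\star(\lambda)$ count the distinct coefficient slots, including those set to zero.

A shape is *admissible* for $B\in\mathbb N$ and $T\in\mathbb N\cup\{\infty\}$ if $B_\star(\lambda)\le B$ and $t\le T$. Let $\mathcal F_\star[B,T]$ be the union of the classes with admissible shapes. Define the capacities

$$V_L(B,T)=BT\log B,\qquad V_U(B,T)=B\,(T\wedge B)\log\frac{eB}{T\wedge B}.$$

### 2.2 Likelihood risk and penalized maximum likelihood

We observe independent $Z_1,\dots,Z_n$ with density $p_{f_0}$, where $f_0\in\mathcal V$. The loss is $h^2(f,g)=\int(\sqrt{p_f}-\sqrt{p_g})^2$. For the Hölder class $\mathcal H_d^s(H)$ defined below, put

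$$\mathcal R(\widehat f)=\sup_{f_0\in\mathcal H_d^s(H)}\mathbb E_{f_0}h^2(f_0,\widehat f),\qquad R_\star(n,B,T)=\inf_{\widehat f\in\mathcal F_\star[B,T]}\mathcal R(\widehat f).$$

The infimum is over all measurable estimators with values in the class.

Assign to each shape the complexity

$$D_\star(\lambda)=B_\star(\lambda)\{t\log(2qr)+\log(en)\}.$$

The *penalized estimator* $\widehat f_\star$ is any measurable choice that maximizes

$$\sum_{i=1}^n\log p_g(Z_i)-\kappa D_\star(\lambda)\tag{2.1}$$

to within $1$, over admissible $\lambda$ and $g\in\mathcal F_\star(\lambda)$. Here $\kappa\ge\kappa_0$ is fixed, and the constant $\kappa_0$ of Lemma A.1 does not depend on $s$. For finite $T$, the *sieve MLE* is defined in the same way without the penalty.

## 3 Likelihood models and neural realizations

### 3.1 Likelihood models

Let $s>0$ and $k=\lceil s\rceil-1$. The class $\mathcal H_d^s(H)$ consists of the $f\in\mathcal V$ that are $C^k$ in the open cube, with partial derivatives through order $k$ bounded by $H$. The derivatives of order $k$ must be $(s-k)$-Hölder there with constant $H$. Throughout, $a=2s/d$.

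We use the four models of Tian and Shen (2026a). In three of them, $Z=(X,Y)$ with $X\sim\mu$. Given $X=x$, the response is Gaussian or Laplace with center $f_0(x)$ and known scale $\sigma$, or Bernoulli with logit $f_0(x)$. In the energy-based model, $Z$ has $\mu$-density proportional to $e^{f_0}$.

**Proposition 3.1** (Tian and Shen 2026a, Proposition 3.2 and Theorem 4.2). *In each model:*

1. *$h^2(f,g)\le \mathrm{KL}(p_f\|p_g)\le C\|f-g\|_2^2$ for $f,g\in\mathcal V$.*
2. *For all sufficiently small $\delta$, the class $\mathcal H_d^s(H)$ contains at least $\exp(c\delta^{-2/a})$ functions at pairwise Hellinger distance at least $8\delta$.*
3. *Every estimator has $\mathcal R(\widehat f)\ge cn^{-a/(a+1)}$.*

They prove part 1 for a divergence that dominates KL. They state part 3 for large $n$, and it extends to all $n$ because minimax risk is nonincreasing in $n$.

### 3.2 Residual FFN and Transformer

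The residual feedforward network (FFN) has state $z\in\mathbb R^q$ and block

$$\Phi_\theta(z)=z+W_2(W_1z+b_1)_++b_2,\qquad W_1\in\mathbb R^{r\times q}.$$

For the Transformer, fix a partition of the $d$ input coordinates. Each part is mapped affinely to one token in $\mathbb R^q$. Three further tokens start at trainable constants, giving $N\le d+3$ tokens in all. The block is

$$Y=\mathrm{LN}_1\{S+\mathrm{Attn}(S)\},\qquad \Phi_\theta(S)=\mathrm{LN}_2\{Y+\mathrm{FFN}(Y)\}.$$

Attention has one unmasked softmax head and four affine projections. The tokenwise FFN has one ReLU layer of width $r$. Each normalization is

$$z\mapsto\gamma\odot \bar z\,(q^{-1}\|\bar z\|^2+\varepsilon_{\rm LN})^{-1/2}+\beta,$$

where $\bar z$ is $z$ minus its coordinate mean and $\varepsilon_{\rm LN}>0$ is fixed. The map $O$ reads all tokens.

| Architecture | Parameters in $E$ and $O$ | Parameters in one block |
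|---|---|---|
| FFN | $q(d+2)+1$ | $(2q+1)r+q$ |
| Transformer | $q(d+2N)+1$ | $4q^2+(2q+1)r+9q$ |

The block is counted once in $B_L$ and $t$ times in $B_U$. We fix one architecture and assume $M\ge\max\{d+3,2H,1+\varepsilon_{\rm LN}\}$. Put $\chi=0$ for the FFN and $\chi=1$ for the Transformer. A superscript $\mathrm F$ always refers to the FFN.

### 3.3 Approximation error

**Theorem 3.2** (Approximation at every budget). *There is $B_0$, depending only on $d$, with the following property. For each $s>0$ there is $T_0$ such that, for $\star\in\{L,U\}$, $B\ge B_0$ and $T_0\le T<\infty$,*

$$\sup_{f_0\in\mathcal H_d^s(H)}\ \inf_{g\in\mathcal F_\star[B,T]}\|f_0-g\|_2^2\le C\,V_\star(B,T)^{-a}.$$

**Theorem 3.3** (Simulation by a fixed loop). *There are $q_0,r_0$, depending only on $d$ and the choice of architecture, with the following property. For every $\lambda=(q,r,t)$, $g\in\mathcal F_U^{\rm F}(\lambda)$ and $0<\epsilon\le1/2$, some $\widetilde g\in\mathcal F_L(q_0,r_0,t')$ satisfies $\|g-\widetilde g\|_2\le\epsilon$, where*

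$$t'\le C\left[B_U^{\rm F}(\lambda)\{t\log(2qr)+\log(1/\epsilon)\}+\chi\log^2(1/\epsilon)\right].$$

**How the budget is used.** A block with $B$ parameters can hold order $B$ long codes, and it can read order $\log B$ bits of a selected code per iteration. It therefore acts as a memory of order $BT\log B$ bits. A two-level description of the target uses this memory with only a constant factor of waste. For the simulation, the key step is to round a number, store it and multiply by it in time linear in its number of digits.

### 3.4 Complexity of the classes

For both architectures, looped or untied, Tian and Shen (2026a, proof of Lemma B.2, and Lemma C.4) show that coefficient vectors $\xi,\xi'$ of the same shape satisfy

$$\|g_\xi-g_{\xi'}\|_\infty\le(2qr)^{Ct}\|\xi-\xi'\|_\infty.\tag{3.1}$$

A grid on the coefficient box then gives, for $0<\epsilon\le1$,

$$\log\mathcal N(\epsilon,\mathcal F_\star(\lambda),\|\cdot\|_\infty)\le CB_\star(\lambda)\{t\log(2qr)+\log(e/\epsilon)\}.\tag{3.2}$$

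An admissible looped shape has $2qr\le B$, and an admissible untied shape has $2qrt\le B$. The function $t\log(eB/t)$ increases on $[1,B]$. Hence, for every admissible shape,

$$\max\{t\log(2qr),\ \log B\}\le V_\star(B,T)/B.\tag{3.3}$$

## 4 Risk under fixed and growing budgets

### 4.1 Main result: exact risk and separation

**Theorem 4.1** (Exact risk). *Fix any of the four models and either architecture. For $s>0$, $\star\in\{L,U\}$, $n\ge1$, $B\ge B_0$ and $T_0\le T\le\infty$,*

$$R_\star(n,B,T)\asymp\mathcal R(\widehat f_\star)\asymp n^{-a/(a+1)}+V_\star(B,T)^{-a}.$$

*For finite $T$, the sieve MLE attains the same order whenever $V_\star(B,T)\lesssim n^{1/(a+1)}$.*

Taking $B=B_0$ and $T=\infty$ gives one looped estimator that attains the exact minimax rate for every $s>0$. For polynomially growing budgets, the theorem removes the factor $(\log n)^{3a/(a+1)}$ from Theorem 4.5 of Tian and Shen (2026a).

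**Corollary 4.2** (When looping helps). *Let $B=B_n\ge B_0$ and $T=T_n\ge T_0$.*

1. *The loop attains the minimax rate if and only if $BT\log B\gtrsim n^{d/(2s+d)}$. The untied family, with unrestricted depth, does so if and only if $B\gtrsim n^{d/(4s+2d)}$.*
2. *$R_L(n,B,T)/R_U(n,B,\infty)\to0$ if and only if $B=o(n^{d/(4s+2d)})$ and $B=o(T\log B)$.*
3. *If $B^2\log B\le n^{d/(2s+d)}$ and $T=B$, then $R_L(n,B,T)/R_U(n,B,T)\asymp(\log B)^{-a}$. If $T\le B^{1-\gamma}$ for a fixed $\gamma>0$, this ratio has order one.*

Part 3 compares the designs at equal budget and equal depth. A deep untied network divides its budget among narrow blocks, whereas a loop uses its full width at every step.

**Corollary 4.3** (Finite weight precision). *Restrict all coefficients to $2^{-p}\mathbb Z$, with states computed exactly. There is $C_0$ such that, if $p\ge C_0\log B$ and $\log T\le Bp$, the display of Theorem 4.1 holds with $V_\star(B,T)$ replaced by $\min\{V_\star(B,T),Bp\}$.*

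### 4.2 Extension: arbitrary targets at a fixed budget

**Theorem 4.4** (One loop against all untied shapes). *Let $\widehat f_L$ be the penalized looped estimator with $B=B_0$ and any $T\ge n$. For every $f_0\in\mathcal V$,*

$$\mathbb E_{f_0}h^2(f_0,\widehat f_L)\le C\inf_{\lambda\in\mathbb N^3}\left\{\inf_{g\in\mathcal F_U^{\rm F}(\lambda)}\|f_0-g\|_2^2+\frac{D_U^{\rm F}(\lambda)}n\right\}+C\chi\frac{\log^2(en)}n.$$

The competitors have no parameter budget. They include clipped fully connected ReLU networks with coefficients in $[-M,M]$, since $(Wz+b)_+=z-z_++(-z)_++(Wz+b)_+$.

As an application, let $f_0=h_J\circ\cdots\circ h_1$. Each $h_i$ is continuous on a unit cube, maps into the next unit cube for $i<J$, and maps into $[-H,H]$ for $i=J$. Suppose that each coordinate of $h_i$ depends on $k_i$ variables and belongs to $\mathcal H_{k_i}^{s_i}(H')$ as a function of them. Put

$$a_*=\min_i\ \frac{2s_i}{k_i}\prod_{l>i}(s_l\wedge1).$$

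**Corollary 4.5** (Compositional targets). *Uniformly over each such class, the estimator of Theorem 4.4 has risk $O(n^{-a_*/(a_*+1)})$.*

Schmidt-Hieber (2020) shows that this rate is minimax in Gaussian regression, under a condition on the dimensions, and attains it up to logarithmic factors with growing networks. Here the parameter count is fixed, no logarithm is lost, and the compositional structure is unknown.

## 5 Discussion

**Budget and depth.** For polynomially related $B$ and $T$, sharing changes the order of the representation error only when $T\ge B^{1-o(1)}$. For FFNs, the threshold $T_0$ must depend on $s$. A network with $T$ updates has at most $3(B+1)^T$ affine pieces on any line, so its squared error at a fixed quadratic is at least of order $(B+1)^{-4T}$.

**Computation and precision.** Looping saves storage, and the results claim no saving in arithmetic. Corollary 4.3 accounts for weight precision, but not for rounding of the states.

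**Optimization.** The guarantees concern near-maximizers of (2.1). We give no efficient algorithm for finding them.

**Scope.** Theorem 4.4 compares the loop with the approximation-plus-entropy bound of untied FFNs. It does not assert pointwise domination of every untied estimator. We do not know whether its extra term for Transformers is necessary.

# Supplementary Appendices

Appendix A contains two statistical lemmas. Appendix B derives the main results from these lemmas and from Propositions C.1, C.4 and C.5. Appendices C and D prove those propositions and do not rely on Appendices A or B.

## A General risk and likelihood tools

Measurable maximizers of (2.1) exist. The likelihood is continuous on each compact coefficient box and bounded above, and only finitely many shapes have penalty below any given level.

**Lemma A.1** (Oracle inequality). *There is $\kappa_0$, depending only on the constant in (3.2), with the following property. Let $\mathrm{pen}(\lambda)\ge\kappa_0D_\star(\lambda)$. Suppose $(\widehat\lambda,\widehat f)$ maximizes $\sum_i\log p_g(Z_i)-\mathrm{pen}(\lambda)$ to within $1$ over a collection of pairs with $g\in\mathcal F_\star(\lambda)$. For every $f_0\in\mathcal V$ and every pair $(\lambda,g)$ in the collection,*

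$$\mathbb E_{f_0}h^2(f_0,\widehat f)\le C\{\|f_0-g\|_2^2+\mathrm{pen}(\lambda)/n\}.$$

*Proof.* By (3.2), each $\mathcal F_\star(\lambda)$ has an internal uniform $n^{-1}$-net $\mathcal N_\lambda$ with $\log|\mathcal N_\lambda|\le C_1D_\star(\lambda)$. Since $D_\star(\lambda)\ge q+r+t$, the choice $\kappa_0=2(C_1+1)$ gives

$$\sum_\lambda|\mathcal N_\lambda|e^{-\mathrm{pen}(\lambda)/2}\le1.$$

Put $\ell(g)=\sum_i\log(p_g/p_{f_0})(Z_i)$. For fixed $g$,

$$\mathbb Ee^{\ell(g)/2}=\{1-h^2(f_0,g)/2\}^n\le e^{-nh^2(f_0,g)/2}.$$

Let $\widetilde f$ be the first element of $\mathcal N_{\widehat\lambda}$ within $1/n$ of $\widehat f$, and set

$$\Xi=\ell(\widetilde f)+nh^2(f_0,\widetilde f)-\mathrm{pen}(\widehat\lambda).$$

Summing over all nets gives $\mathbb Ee^{\Xi/2}\le1$, and hence $\mathbb E\,\Xi_+\le2$.

In each model, $|\log p_g(Z)-\log p_{g'}(Z)|\le\Lambda(Z)\|g-g'\|_\infty$ on $\mathcal V$. In the order of Section 3.1, we may take $\Lambda=(|Y|+H)/\sigma^2$, $1/\sigma$, $1$ and $2$. Thus $\mathbb E|\ell(\widetilde f)-\ell(\widehat f)|\le C$. Near-maximality gives

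$$nh^2(f_0,\widetilde f)\le\Xi_++|\ell(\widetilde f)-\ell(\widehat f)|-\ell(g)+\mathrm{pen}(\lambda)+1.$$

Take expectations. Proposition 3.1(1) gives $-\mathbb E\ell(g)\le Cn\|f_0-g\|_2^2$ and $h^2(\widetilde f,\widehat f)\le C/n^2$, which proves the claim. ∎

**Lemma A.2** (Packing against covering). *Let $V\ge1$. Suppose that, for each $0<c_0<1$, a class $\mathcal C$ has a Hellinger cover of radius $c_0V^{-a/2}$ and log-cardinality at most $C_1V\log(e/c_0)$. Then every $\mathcal C$-valued estimator has $\mathcal R(\widehat f)\ge cV^{-a}$.*

*Proof.* This is the argument of Tian and Shen (2026a, Lemma A.1). Put $\delta=c_0V^{-a/2}$. The packing in Proposition 3.1(2) has log-cardinality at least $cc_0^{-2/a}V$, which exceeds that of the cover for a small fixed $c_0$. Each cover center is within $2\delta$ of at most one packing point. Some packing point is therefore at distance at least $\delta$ from all of $\mathcal C$. ∎

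## B Proofs of the main results

The terms *program*, *length*, *cost*, *time* and *range*, and the link function $\psi$, are defined in Section C.1.

### B.1 Proofs for Section 3

*Proof of Theorem 3.3.* Apply the looped case of Proposition C.1, with $K=2$, to the program of Proposition C.5. Its number of registers, length and cost are bounded in terms of $d$. Adding unused registers and hidden units therefore gives fixed widths $q_0,r_0$. The iteration count has the stated order.

The error is at most $C\epsilon$ outside a set of measure $\epsilon^2$, and at most $2H$ on that set. The $L^2$ error is thus at most $C\epsilon$. Rescale $\epsilon$ by a constant. ∎

Let $B_0$ be the largest parameter count of these fixed loops over the two architectures and all token partitions. Then $B_0\ge3$, and the zero function belongs to every class $\mathcal F_\star[B,T]$ with $B\ge B_0$.

*Proof of Theorem 3.2.* After changing $f_0$ on the boundary of the cube, we may assume that it is continuous. By the chain rule, $f=\psi^{-1}\circ f_0$ lies in a fixed ball $\mathcal H_d^s(H')$, and $|f|\le1$.

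Apply Proposition C.4 to $f$ with $\nu=\mu$, and then Proposition C.1 with $\epsilon=V^{-s/d}$. The resulting network has squared error at most $CV^{-a}$, and

$$q\le C,\qquad r\le C(K^2+W),\qquad t\le C\left\{\frac AW+\frac{\log V}{\log K}+\frac V{A\log K}\right\}.\tag{B.1}$$

It can always be taken untied. It can be taken looped when $W=A$, because the program then has bounded length. We now choose $K,W,A,V$.

*Untied networks.* First suppose $T\le c_1B/4$, where $c_1$ is a small constant. Put

$$W=\lfloor c_1B/T\rfloor\ge4,\qquad K=\lfloor\sqrt W\rfloor,\qquad A=W\lceil c_2T\rceil,\qquad V=c_2AT\log K.$$

Choose $c_1$ so that $T$ blocks with the widths in (B.1), together with the input and output maps, use at most $B$ parameters. Since $A\le4K^2T$, (B.1) gives $t\le C(1+\log T+c_2T)$. Choose $c_2$ small and then $T_1$ large. For $T\ge T_1$ we have $t\le T$, $V\ge\max\{V_0,A\}$ and $V\asymp V_U(B,T)$, as required.

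If $T>c_1B/4$ and $\lfloor c_1B/4\rfloor\ge T_1$, replace $T$ by $\lfloor c_1B/4\rfloor$. This changes $V_U$ by a bounded factor. In the remaining case $B$ and $V_U$ are bounded, and the zero function suffices.

*Looped networks with large budget.* Put

$$W=A=\lfloor c_3B\rfloor,\qquad K=\lfloor\sqrt A\rfloor,\qquad V=c_4BT\log B.$$

For small $c_3$ and $B$ above a threshold $B_1$, the parameter count is at most $B$ and $\log K\asymp\log B$. Then (B.1) gives $t\le C(1+\log T+c_4T)$. Choose $c_4$ small and then $T_0$ large. For $T\ge T_0$ we have $t\le T$ and $V\ge\max\{V_0,A\}$.

*Looped networks with $B_0\le B<B_1$.* The threshold $B_1$ depends on $s$, so this case needs the simulation. Put $P=\lfloor c_5\sqrt T\rfloor$. For large $T$, the untied case supplies $g\in\mathcal F_U^{\rm F}[P,P]$ with squared error at most $CP^{-2a}$. By (3.3), its shape satisfies $B_U^{\rm F}(\lambda)\,t\log(2qr)\le P^2$.

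Theorem 3.3, with $\epsilon=P^{-a}$, approximates $g$ using at most $CP^2$ iterations. This is at most $T$ for small $c_5$. The squared error is at most $CT^{-a}\lesssim V_L(B,T)^{-a}$, since $B<B_1$. Enlarge $T_0$ to cover all cases. ∎

### B.2 Proofs for Section 4

*Proof of Theorem 4.1.* Write $V=V_\star(B,T)$ and $n_*=n^{1/(a+1)}$.

*Lower bound.* Proposition 3.1(3) gives the sampling term. Suppose $V<\infty$. There are at most $V^2$ admissible shapes. By (3.2), (3.3) and Proposition 3.1(1), their union has a Hellinger $\delta$-cover of log-cardinality at most $C\{V+B\log(e/\delta)\}$. Moreover,

$$B\log V=B\log B+B\log(V/B)\le2V.$$

Lemma A.2 therefore gives $R_\star\ge cV^{-a}$.

*Upper bound.* Put $V^\circ=V\wedge n_*$. Start at $(B',T')=(B_0,T_0)$. Increase $B'$ by unit steps up to $B$, and then increase $T'$ toward $T$. Each step multiplies $V'=V_\star(B',T')$ by a factor in $[1,4]$. Stop as soon as $V'\ge V^\circ$. Then $T'$ is finite and $V'\asymp V^\circ$.

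Theorem 3.2 supplies $g\in\mathcal F_\star[B',T']$ with squared error at most $C(V^\circ)^{-a}$. By (3.3), its shape has

$$D_\star(\lambda)\le V'+B'\log(en).$$

The right side is $O(n_*)$. This is clear if $B'\le\sqrt{n_*}$. Otherwise $B'\log(en)\lesssim B'\log B'\le V'\lesssim n_*$. Lemma A.1 now bounds the risk by a constant times

$$(V^\circ)^{-a}+n_*/n\asymp V^{-a}+n^{-a/(a+1)}.$$

The sieve MLE is a penalized estimator with the constant penalty $\kappa_0\{V+B\log(en)\}$. When $V\lesssim n_*$, this penalty is $O(n_*)$ by the same argument. Lemma A.1 and Theorem 3.2 give the last assertion. ∎

*Proof of Corollary 4.2.* Theorem 4.1 says that $R_\star\asymp(V_\star\wedge n_*)^{-a}$, and $V_U(B,\infty)=B^2$. Parts 1 and 3 follow by substitution. For part 2, the ratio $(V_U\wedge n_*)/(V_L\wedge n_*)$ tends to zero exactly when $V_U/n_*\to0$ and $V_U/V_L\to0$. ∎

*Proof of Corollary 4.3.* The restricted class has at most $B^2T(C2^p)^B\le e^{CBp}$ members. Lemma A.2 gives the additional lower bound $c(Bp)^{-a}$.

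For the upper bound, repeat the preceding construction with $V^\circ=\min\{V,n_*,cBp\}$. At the stopping point, either $T'=T_0$, or $B'=B$ and $V'\le4cBp$. By (3.3), the approximant has

$$t\log(2qr)\le\max\{T_0\log(eB),\,4cp\}.$$

Round its coefficients toward zero. For small $c$ and large $C_0$, (3.1) bounds the squared change by $2^{-p}\lesssim(Bp)^{-a}$. Apply Lemma A.1 to the restricted collection. ∎

*Proof of Theorem 4.4.* Fix $g\in\mathcal F_U^{\rm F}(\lambda)$ and apply Theorem 3.3 with $\epsilon=1/(2n)$. It gives

$$t'\le C\{D_U^{\rm F}(\lambda)+\chi\log^2(en)\}.$$

If $t'>n$, the claimed bound for this $g$ follows from $h^2\le2$. Otherwise $(q_0,r_0,t')$ is admissible and $D_L(q_0,r_0,t')\le C\{t'+\log(en)\}$. Apply Lemma A.1 with $\widetilde g$, and take the infimum over $g$ and $\lambda$. ∎

*Proof of Corollary 4.5.* Apply Proposition C.4 successively to the coordinates of $h_1,\dots,h_{J-1},h_J/H$, with $K=2$, $W=1$ and $A=\lceil\sqrt V\rceil$. Clip the intermediate outputs to $[0,1]$. In each application, let $\nu$ be the law under $x\sim\mu$ of the relevant inputs, as computed by the preceding programs.

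The exceptional sets have total measure $O(V^{-a_*})$. Outside them, the error $e_i$ after stage $i$ satisfies

$$e_0=0,\qquad e_i\le Ce_{i-1}^{s_i\wedge1}+CV^{-s_i/k_i}.$$

Hence $e_J^2\le CV^{-a_*}$.

The concatenated program has a bounded number of registers, bounded cost, time $O(\sqrt V)$ and range $V^{O(1)}$. Proposition C.1 gives an untied FFN with squared error $O(V^{-a_*})$ and $D_U^{\rm F}\lesssim V+\sqrt V\log(en)$. Apply Theorem 4.4 with $V\asymp n^{1/(a_*+1)}$. ∎

## C Residual FFN constructions

**Proof roadmap.** Section C.1 translates simple programs into networks. Section C.2 builds stack arithmetic and table lookup. Sections C.3 and C.4 use these routines to approximate a Hölder function and to simulate an untied network.

### C.1 Programs and their realization

A program acts on a vector $z$ of real registers. Initially the first $d$ registers hold $x$ and the others are zero. An *instruction* is a map

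$$z\mapsto z+\sum_j\mathbf u_j(\mathbf w_j^\top z+b_j)_+,\qquad\text{with cost}\qquad\sum_j\bigl\lceil\|\mathbf u_j\|_\infty(1+\|\mathbf w_j\|_1)\bigr\rceil.$$

Biases do not enter the cost. Since $y=y_+-(-y)_+$, any simultaneous assignment of sums of affine functions and hinges is an instruction.

A *program* is a finite list of instructions and possibly nested statements "repeat $i$ times", each with a constant $i\ge1$ and a nonempty body. It never branches on its data. We measure it as follows.

- Its *length* is the number of instructions and repeat statements as written.
- Its *cost* is the largest cost of an instruction.
- Its *time* is the number of instructions executed.

It *computes $v:\mathcal G\to[-1,1]$ with range $\Omega\ge2$* if, for every $x\in\mathcal G\subseteq\mathcal X$, all biases and registers stay in $[-\Omega,\Omega]$ and a designated register ends at $v(x)$.

Define the link

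$$\psi(v)=Hv\quad\text{for the FFN},\qquad \psi(v)=\frac{2Hv}{\sqrt{1+v^2}}\quad\text{for the Transformer}.$$

In both cases $\psi$ is $2H$-Lipschitz. Its inverse is smooth on a neighborhood of $[-H,H]$ and maps this interval into $[-1,1]$.

**Proposition C.1** (Realization). *Let a program of cost $\mathsf c$ and time $\tau$ compute $v$ on $\mathcal G$ with range $\Omega$. Let $K\ge2$ be an integer and $0<\epsilon<1$. In either architecture, looped or untied, some network $g$ satisfies $|g-\Pi_H\psi(v)|\le\epsilon$ on $\mathcal G$ and has shape*

$$q\le C_1,\qquad r\le C_1(\mathsf c+K),\qquad t\le C_2\{\tau+\log_K(\Omega/\epsilon)\}.$$

*In the untied case, $C_1$ depends only on the number of registers. In the looped case, it also depends on the length. The constant $C_2$ may further depend on $H$ and $\varepsilon_{\rm LN}$.*

*Proof for the FFN.*

*Step 1: normalization.* Divide the input and all biases by $\Omega$. By positive homogeneity, every register is divided by $\Omega$. Put $h=\lceil\log_K\Omega\rceil$. Append $h$ repetitions of multiplying the result register by $\Omega^{1/h}\le K$, and then copy it to a new register $o$. The added instructions have cost $O(K)$. All biases, and all registers on $\mathcal G$, now lie in $[-1,1]$.

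*Step 2: untied blocks.* For a hinge $\mathbf u(\mathbf w^\top z+b)_+$, put $\Lambda=1+\|\mathbf w\|_1$ and $j=\lceil\|\mathbf u\|_\infty\Lambda\rceil$. Realize it by $j$ identical hidden units $\{(\mathbf w^\top z+b)/\Lambda\}_+$, each with output vector $\mathbf u\Lambda/j$. All coefficients lie in $[-1,1]$. Use one block for each executed instruction.

*Step 3: one shared block.* Give each statement "repeat $i$ times" a timer $y$ and two extra lines. The line before the body sets $y=2^{-i}$. The line after the body doubles $y$ and evaluates $(4y-1)_+$ at the old value. This signal is $0$ on the first $i-1$ visits and $1$ on the last.

Give each line $l$ a register $e_l$, equal to $0$ when the line is active and $1$ otherwise. Initially only the first line is active. Each line adds $1$ to its own register and subtracts $1$ from its successor's. At the end of a repeat, the subtracted amount is $1-(4y-1)_+$ for the first line of the body and $(4y-1)_+$ for the following line. The last line has no successor. These additions raise the cost of a line by $O(1)$.

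Now place the hidden units of all lines in one block, subtracting $e_l$ from each preactivation of line $l$. The preactivations of Step 2 are at most $1$ on $[-1,1]^q$. Inactive units therefore vanish, and active units are unchanged. The block executes one line per iteration and fixes the state after the last line. The extra lines multiply the time by a factor bounded in terms of the length.

In both cases the readout $Ho$ equals $\psi(v)$ on $\mathcal G$. ∎

Appendix D proves the Transformer case from the following property of this construction.

**(P)** All block coefficients lie in $[-1,1]$, and $b_2=0$. The initial state is $(x/\Omega,z_*)$ for a constant $z_*$. On $\mathcal G$, all states lie in $[-1,1]^q$. The coordinate $o$ is zero before an input-independent update $t_0$ and equals $v(x)$ from then on. In the untied case, the network is continued by identity blocks.

### C.2 Stack arithmetic and table lookup

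Fix integers $K\ge2$ and $m\ge1$, and put $Q=K^m$. A stack of symbols $\beta_1,\dots,\beta_j\in\{0,\dots,K-1\}$, listed from the top, is held in one register as

$$S=\sum_{i=1}^j2\beta_i(2K)^{-i}\in[0,1).$$

A *routine* is a program fragment with $O(1)$ registers and length, cost $O(K^2)$, time $O(m)$ and range $Q^{O(1)}$. The constants here are absolute.

**Lemma C.2** (Arithmetic in linear time). *There are words $w(0),\dots,w(Q-1)$ of $m$ symbols, and routines for the following tasks.*

1. *Scale: multiply $y$ by a constant $c$, where $|y|,|c|\le Q^3$.*
2. *Push: given $0<y<Q$ with $\operatorname{dist}(y,\mathbb Z)\ge1/(2Q)$, place $w(\lfloor y\rfloor)$ on a stack.*
3. *Pop: given a multiplier $|u|\le Q$ and a stack with top word $w(i)$, remove that word and return $iu$.*

*Proof.* *Scale.* Multiply $3m$ times by $|c|^{1/(3m)}\le K$, and adjust the sign.

*The words.* On $[0,1]$, define

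$$\operatorname{saw}(y)=Ky_++2K\sum_{j=1}^{K-1}(-1)^j(y-j/K)_+.$$

Its branch on $[j/K,(j+1)/K]$ has inverse $p\mapsto a_j+b_jp$. Here $(a_j,b_j)=(j/K,1/K)$ for even $j$, and $(a_j,b_j)=((j+1)/K,-1/K)$ for odd $j$. For $l\ge1$, the map sends each cell of the grid $K^{-l}\mathbb Z$ in $[0,1]$ affinely onto a cell of $K^{1-l}\mathbb Z$.

For $y_0\in(i/Q,(i+1)/Q)$, put $y_{l+1}=\operatorname{saw}(y_l)$ and $\beta_l=\lfloor Ky_l\rfloor$. The symbols $\beta_0,\dots,\beta_{m-1}$ depend only on $i$. Define $w(i)=(\beta_{m-1},\dots,\beta_0)$. If $y_0$ is the midpoint $(i+1/2)/Q$, then $y_m=1/2$.

*Push.* Put $y_0=y/Q$ and $\delta=1/(2Q^2)$. The distance to the ends of the current cell grows by a factor $K$ at each step. Hence $\operatorname{dist}(y_l,K^{-1}\mathbb Z)\ge\delta$ for $l<m$, and

$$\delta\beta_l=\sum_{j=1}^{K-1}\{(y_l-j/K+\delta)_+-(y_l-j/K)_+\}.$$

Set $R=0$ and repeat $m$ times the instruction

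$$(y_l,R,S)\mapsto\left(\operatorname{saw}(y_l),\ \frac{R+2\delta\beta_l}{2K},\ \frac S{2K}\right).$$

Its cost is $O(K^2)$. At the end, $R/\delta$ is the stack code of $w(\lfloor y\rfloor)$, and the old stack has been shifted by $m$ places. Scale $R$ by $1/\delta\le Q^3$ and add it to $S$. All symbols are amplified together, which keeps the time linear in $m$.

*Pop.* By scaling before and after, we may assume $|u|\le1$. If the top symbol is $\beta$, then $2KS\in[2\beta,2\beta+1)$. Thus

$$\beta=\sum_{j=1}^{K-1}\{(2KS-2j+1)_+-(2KS-2j)_+\},$$

and $2KS-2\beta$ is the remaining stack. One instruction of cost $O(K^2)$ computes both.

Set $p=u/2$. Repeat $m$ times: remove a symbol $\beta$, and then set $p\leftarrow a_\beta u+b_\beta p$. Throughout, $p$ is $u$ times a number in $[0,1]$. The last assignment is an instruction of cost $O(K)$, because for $|y|\le1$ and integer $j$,

$$y\,\mathbf 1\{\beta\ge j\}=(y+2\beta-2j+1)_+-(2\beta-2j+1)_+,$$

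and $a_\beta,b_\beta$ are combinations of $K$ such indicators with bounded coefficients. The inverse branches lead from $1/2$ back to the midpoint, so finally $p=u(i+1/2)/Q$. Return $Qp-u/2$. ∎

A push followed by a pop gives three further operations.

*Multiplication.* For an integer $0\le i<Q$ and $|u|\le Q$, pushing $i+1/2$ yields $iu$.

*Division.* For a constant integer $1\le j\le Q$ and an integer $0\le i<jQ$, pushing $(i+1/2)/j$ yields $\lfloor i/j\rfloor$.

*Input rounding.* Let $G\le Q$ be a positive integer and $\nu$ a probability measure on $\mathcal X$. For $\xi\in(0,1)$, put

$$X_i=\lfloor(G-1)x_i+\xi\rfloor\in\{0,\dots,G-1\},\qquad\text{so that}\quad|X_i/G-x_i|\le2/G.\tag{C.1}$$

These integers are computed correctly on the set $\mathcal G$ where all $d$ arguments are at distance at least $1/(2Q)$ from $\mathbb Z$. The average of $\nu(\mathcal G^c)$ over $\xi$ is at most $d/Q$. We fix $\xi$ with $\nu(\mathcal G^c)\le d/Q$.

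**Lemma C.3** (Table lookup). *Let $W\le A\le Q$ and $J\le Q$ be positive integers. Any table $\{0,\dots,AJ-1\}\to\{0,\dots,Q-1\}$ can be evaluated with $O(1)$ registers, range $Q^{O(1)}$, length $O(A/W)$, cost $O(K^2+W)$ and time $O(A/W+Jm)$.*

*Proof.* Arrange the table in $A$ rows of $J$ entries. Let $\gamma_j\in[0,1)$ be the stack code of the words in row $j$. From the address $i$, compute $j=\lfloor i/J\rfloor$ and $k=i-Jj$.

Piecewise linear interpolation gives

$$\gamma_j=\gamma_0+\sum_{l=0}^{A-2}c_l(j-l)_+,\qquad |c_l|\le2.$$

Accumulate these $A$ terms in an empty register, $W$ at a time. This takes $\lceil A/W\rceil$ instructions of cost $O(W)$.

Set $y=0$. Repeat $J$ times: pop an entry with multiplier $1/Q$, obtaining $u\in[0,1)$; compute $|k|$; add $(u-|k|)_+$ to $y$; and decrease $k$ by one. Since $k$ is an integer, only the requested entry contributes. Return $Qy$. ∎

### C.3 A program for Hölder functions

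**Proposition C.4.** *Fix $d,s,H'$. There is $V_0$ with the following property. Let $f\in\mathcal H_d^s(H')$ be continuous with $|f|\le1$, and let $\nu$ be a probability measure on $\mathcal X$. Let $V\ge V_0$, and let $2\le K\le V$ and $1\le W\le A\le V$ be integers. Some program computes $v$ on a set $\mathcal G$ with*

$$\nu(\mathcal G^c)\le V^{-2s/d},\qquad\sup_{\mathcal G}|v-f|\le CV^{-s/d}.$$

*It has $O(1)$ registers, range $V^{O(1)}$, length $O(A/W)$, cost $O(K^2+W)$ and time*

$$O\left(\frac AW+\frac{\log V}{\log K}+\frac V{A\log K}\right).$$

*Proof.* Put $\epsilon=V^{-s/d}$ and $\alpha=s\wedge1$.

*Step 1: local polynomials.* Let $n_1=\lfloor(V/\log V)^{1/d}\rfloor$. For $I\in\{0,\dots,n_1-1\}^d$ and $y\in[0,1]^d$, write

$$f\left(\frac{I+y}{n_1}\right)=\sum_{|\gamma|<s}c_{I,\gamma}y^\gamma+n_1^{-s}R_I(y).$$

The polynomial is the Taylor polynomial at the center of the cube, expanded in monomials, so $|c_{I,\gamma}|\le C$. The derivatives of $R_I$ of order less than $s$ vanish at the center. Those of top order have Hölder constant at most $H'$. Hence all $R_I$ belong to one ball $\mathcal H_d^s(C)$.

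*Step 2: a dictionary.* By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner 1996, Theorem 2.7.1), the continuous members of this ball have an internal uniform $\zeta$-net of log-cardinality at most $C\zeta^{-d/s}$. Take $\zeta=C'(\log V)^{-s/d}$, with $C'$ so large that the net $\{\phi_j\}$ has at most $\sqrt V$ elements. Choose $j(I)$ with $\|R_I-\phi_{j(I)}\|_\infty\le\zeta$.

Let $n_2=\lceil\zeta^{-1/\alpha}\rceil$. For $y\in[0,1)^d$, put $U=\lfloor n_2y\rfloor$ coordinatewise. The $\phi_j$ are uniformly $\alpha$-Hölder and $n_1^{-s}\zeta\le C\epsilon$. Therefore

$$\left|f\left(\frac{I+y}{n_1}\right)-\sum_{|\gamma|<s}c_{I,\gamma}y^\gamma-n_1^{-s}\phi_{j(I)}(U/n_2)\right|\le C\epsilon.\tag{C.2}$$

*Step 3: tables.* Formula (C.2) uses a bounded number of tables:

$$I\mapsto c_{I,\gamma},\qquad I\mapsto j(I),\qquad(j,U)\mapsto n_1^{-s}\phi_j(U/n_2).$$

Since $n_2$ is bounded by a power of $\log V$, each has at most $V/\log V$ entries when $V\ge V_0$. Round the real entries to $\epsilon\mathbb Z$, which preserves (C.2) up to a constant. Dividing them by $\epsilon$ and adding a common integer offset gives integers in $[0,C/\epsilon]$.

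*Step 4: evaluation.* Put $n_3=\lceil\epsilon^{-1/\alpha}\rceil$ and $G=n_1n_3$. Take $m=\lceil C_1\log_KV\rceil$. Here $C_1$ is so large that $Q=K^m$ exceeds $V$, $G$, $n_2n_3$, $d/\epsilon^2$, the offset and all table entries. Since $K\le V$, we have $Q\le V^{C_1+1}$.

Compute $X$ by (C.1), and then

$$I=\lfloor X/n_3\rfloor,\qquad Y=X-n_3I,\qquad U=\lfloor n_2Y/n_3\rfloor.$$

With $y=Y/n_3$, the point $(I+y)/n_1=X/G$ is within $2/G$ of $x$. The values of $f$ at the two points differ by at most $C\epsilon$.

The table addresses are integer linear combinations of the coordinates of $I$ or of $(j(I),U)$. Read the tables, padded with zeros, by Lemma C.3 with $J=\lceil V/(A\log V)\rceil$. Form each $y^\gamma$ by repeated assignments $u\leftarrow Y_iu/n_3$, and multiply it by the corresponding integer entry. Remove the offsets, sum the terms of (C.2), multiply by $\epsilon$, and clip to $[-1,1]$.

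On $\mathcal G$, all these operations are exact, and their number is bounded. The time is $O(A/W+Jm)$, and $Jm\lesssim\log V/\log K+V/(A\log K)$. ∎

### C.4 A program for untied networks

**Proposition C.5.** *Let $g\in\mathcal F_U^{\rm F}(q,r,t)$ have $P$ parameters, let $0<\epsilon\le1/2$, and put $m_0=t\log(2qr)+\log(1/\epsilon)$. Some program computes $v$ on a set $\mathcal G$ with*

$$\mu(\mathcal G^c)\le\epsilon^2,\qquad\sup_{\mathcal G}|v-\psi^{-1}(g)|\le C\epsilon.$$

*Its number of registers, length and cost are bounded in terms of $d$ alone. Its range is at most $e^{Cm_0}$, and its time is at most $C\{Pm_0+\chi\log^2(1/\epsilon)\}$.*

*Proof.*

*Step 1: rounding.* Before clipping, $g$ has $2t+2$ stages: the input map, two stages for each block, and the output map. Each new value is an affine function, possibly followed by a ReLU, of at most $q+r+d$ stored values. Put $\Gamma=4M(q+r+d)$, and let $G$ be the least power of two with

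$$G\ge(2t+4)\Gamma^{2t+2}/\epsilon.$$

Replace $x$ by $X/G$ from (C.1). Round every coefficient toward zero to $G^{-1}\mathbb Z$, and round every new value down to this grid. By induction, both the exact and rounded values at stage $i$ are bounded by $\Gamma^i$. Their largest difference $e_i$ satisfies

$$e_0\le2/G,\qquad e_i\le\Gamma e_{i-1}+\Gamma^i/G.$$

Thus $e_i\le(i+2)\Gamma^i/G$, and the final error is at most $\epsilon$. Clip the rounded output at $\pm\lfloor GH\rfloor/G$ and call it $\bar g$. Then $\bar g\in G^{-1}\mathbb Z$ and $|\bar g-g|\le2\epsilon$.

*Step 2: storage.* Take $K=2$, and let $Q=2^m$ be the least power of two with

$$Q\ge\max\{4G\Gamma^{2t+2},\ d/\epsilon^2,\ H,\ 1/H\}.$$

Then $m\le Cm_0$. Store a grid value $y$ as the word $w(Gy+Q/2)$.

For $y\in G^{-2}\mathbb Z$ with $|y|\le\Gamma^{2t+2}$, the number $Gy+Q/2+1/(2G)$ satisfies the hypothesis of Push. Pushing it stores $y$ rounded down to $G^{-1}\mathbb Z$. Popping a stored $y$ with multiplier $u$ gives $(Gy+Q/2)u$, from which scaling recovers $yu$. Each operation takes time $O(m)$.

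*Step 3: inner products.* A single bias loads a stack $S_0$ with all rounded coefficients, in their order of use. This order does not depend on $x$. For a stack $S$ holding $k$ values, define $\mathrm{Dot}(S,k)$ as follows.

1. Pop a bias from $S_0$ into an accumulator.
2. Repeat $k$ times: pop $u$ from $S$ and push it on a spare stack; then pop a weight from $S_0$ with multiplier $u$ and add the product to the accumulator.
3. Repeat $k$ times: move a value from the spare stack back to $S$.

This evaluates an affine function exactly, with result in $G^{-2}\mathbb Z$, and restores $S$. Its time is $O((k+1)m)$.

*Step 4: the network.* Push the rounded inputs on a stack $S_x$. Repeat $q$ times: push $\mathrm{Dot}(S_x,d)$ on $S_z$. Then repeat the following $t$ times.

1. Empty $S_h$, and repeat $r$ times: push $\mathrm{Dot}(S_z,q)_+$ on $S_h$.
2. Repeat $q$ times: pop $u$ from $S_z$ and push $u+\mathrm{Dot}(S_h,r)$ on $S_z'$.
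3. Repeat $q$ times: move a value from $S_z'$ to $S_z$.

Finally, compute $\mathrm{Dot}(S_z,q)$ and clip it to obtain $\bar g$. Each coefficient is used once, so the time is $O(Pm)$. The shape and accuracy affect only repeat counts, biases and bounded scaling factors. The number of registers, length and cost are therefore bounded in terms of $d$.

*Step 5: the link.* For the FFN, return $\bar g/H$. For the Transformer, put $u=\bar g/(2H)\in[-1/2,1/2]$. Then

$$\psi^{-1}(\bar g)=u(1-u^2)^{-1/2}=\sum_{i\ge0}c_iu^i,\qquad0\le c_i\le1.$$

Truncate at $J=\lceil\log_2(1/\epsilon)\rceil$. Round $c_J,\dots,c_0$ down to $G^{-1}\mathbb Z$ and append them to $S_0$. Starting from $p=0$, run Horner's recursion $p\leftarrow c_i+\bar g\,p/(2H)$. Each product is obtained by pushing $\bar g$ and popping with multiplier $p$, where $|p|\le2$. Clip the result to $[-1,1]$.

The additional error is at most $2^{-J}+2/G\le3\epsilon$. The additional time is $O(Jm)$. Since $t\log(2qr)\le P$, this is at most $C\{P\log(1/\epsilon)+\log^2(1/\epsilon)\}$. The claim follows because $\psi^{-1}$ is Lipschitz on $[-H,H]$. ∎

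## D Transformer construction

**Proof roadmap.** We run the FFN at a very small amplitude, so that it has little effect on layer normalization. Only its final output is amplified. The accumulated effect of all normalizations is then the explicit link $\psi$, up to a small error.

*Proof of Proposition C.1 for the Transformer.* Take the FFN with property (P), and let $q$ be its state dimension. Put $p=q+d+1$. Each token will have the form

$$\alpha\,(u,1,-u,-1)\in\mathbb R^{2p+2},\qquad\alpha>0,\qquad u=(z,x^{\rm loc},y)\in\mathbb R^q\times\mathbb R^d\times\mathbb R.$$

*Step 1: normalization.* Set all normalization biases to zero and all gains to $\{(p+1)^{-1}+\varepsilon_{\rm LN}\}^{1/2}$. A token of the stated form has mean zero, so normalization changes only $\alpha$. With $\rho=\varepsilon_{\rm LN}/\{(p+1)^{-1}+\varepsilon_{\rm LN}\}\in(0,1)$, the new scale satisfies

$$(\alpha')^{-2}-1=\rho(\alpha^{-2}-1)+(1-\rho)\|u\|^2.\tag{D.1}$$

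A residual ReLU update of $u$ is implemented by reading its biases from the coordinate that equals $\alpha$ and writing opposite increments to the two copies. By positive homogeneity, this is exact for every $\alpha>0$.

*Step 2: input and attention.* Let $\eta\in(0,1]$ be chosen below. Initialize every token with $\alpha=1$, $z=\eta(0,z_*)$ and $y=0$. In a data token, $x^{\rm loc}$ holds that token's coordinates of $\eta x/\Omega$ and zeros elsewhere. In the three other tokens, $x^{\rm loc}=0$.

Set the query and key projections to zero, so that attention is uniform. Let the value projection read $x^{\rm loc}$. Let the output projection multiply it by $N$ and add it to the first $d$ coordinates of $z$, with opposite signs in the two copies. After the first attention step, every token has $z=\eta(x/\Omega,z_*)$.

*Step 3: the feedforward layer.* This layer makes three simultaneous updates. It applies the FFN block to $z$, with biases multiplied by $\eta$. It sets $x^{\rm loc}$ to zero. It also sets

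$$y\leftarrow Ky+z_o,$$

where $z_o$ is the output coordinate of $z$. The last two updates need $O(d+K)$ hidden units with coefficients in $[-1,1]$.

From the second block on, attention contributes zero. By homogeneity, $z$ is always $\eta$ times the FFN state. The blocks are identical if the FFN is looped.

*Step 4: readout.* Run $t=t_0+h$ blocks, with $h\ge1$. Fix $x\in\mathcal G$ and follow one of the three tokens without data. By (P), $y=0$ through block $t_0$, and after block $t_0+j$ it equals $\eta v(K^j-1)/(K-1)$. At the $i$th of the $2t$ normalizations we can therefore write $y=\eta g_iv$, where

$$0\le g_1\le\cdots\le g_{2t},\qquad g_{2t}\ge K^{h-1}.$$

The numbers $g_i$ depend on neither $x$ nor $\eta$. Define

$$\omega_i=(1-\rho)\rho^{2t-i},\qquad\eta=\Bigl(\sum_{i=1}^{2t}\omega_ig_i^2\Bigr)^{-1/2}.$$

Since $\sum_i\omega_i\le1$ and $\omega_{2t}=1-\rho$, we have $1\le\eta g_{2t}\le(1-\rho)^{-1/2}$. Iterating (D.1) and using $\|z\|^2\le q\eta^2$ shows that the final scale satisfies

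$$\alpha^{-2}=1+v^2+\vartheta,\qquad0\le\vartheta\le q\eta^2\le\frac{qK^{2-2h}}{1-\rho}.$$

Read the coordinate $\alpha y$ with weight $2H/(\eta g_{2t})\le2H$. The result is

$$\frac{2Hv}{\sqrt{1+v^2+\vartheta}},$$

which differs from $\psi(v)$ by at most $H\vartheta$. Some $h\le C+\log_K(1/\epsilon)$ makes $\eta\le1$ and $H\vartheta\le\epsilon$. Clipping does not increase the difference. All coefficients lie in $[-M,M]$, and the dimensions and number of blocks have the stated orders. ∎
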